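# Revisiting the Mean Escape Time of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed gradient noise lets stochastic gradient descent (SGD) leave a basin in one jump. Battash and Lindenbaum gave each parameter its own stable noise and bounded the mean escape time under a power-law learning rate schedule. Their derivation assumes that the process leaves by a jump from the minimum. It then sums over the number and origin of the preceding jumps, using Laguerre polynomials and two further approximations. We prove the same bound, with the same constants, by comparing both sides with a single time scale. In their one-jump model, this takes one Poisson probability and a few elementary inequalities. For small noise, we also remove the one-jump assumption and prove the bound for the stochastic differential equation itself. That step uses one explicit Lyapunov function and does not separate small jumps from large ones.

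## 1 Introduction

SGD minimizes a loss $U$ by the iteration

$$w_k=w_{k-1}-\eta s_k\big(\nabla U(w_{k-1})-\zeta_k\big),$$

where $\eta$ is the learning rate, $s_k$ is the scheduler and $\zeta_k$ is the mini-batch noise. Şimşekli et al. [3] proposed a symmetric $\alpha$-stable ($S\alpha S$) law for this noise. Battash and Lindenbaum [1] argued that each parameter $l$ has its own index $\alpha_l$, and studied the resulting stochastic differential equation (SDE). Their main theorem, Theorem 4.1 of [1], bounds the mean time to escape a basin by an explicit sum $\mathcal B$ of Gamma functions.

The derivation in [1] conditions on the total number of large jumps, on the escaping parameter, and on the number of jumps of that parameter. It replaces the other parameters by an average one, replaces the ratios of jump intensities by powers of time, and sums a Laguerre series.

These steps can all be avoided. Let $h(t)$ be the rate of escaping jumps, and let $T$ solve $Th(T)=1$. We show that

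$$\text{mean escape time}\ \le\ 2T\ \le\ \mathcal B .$$

This paper gives:

- A short proof of the theorem in the one-jump model of [1], without the two further approximations and without taking a limit.
- A proof of the same inequality for the SDE at small noise, where the one-jump description is no longer assumed.
- The order of the exit probability of each parameter in the one-jump model, as a by-product.

## 2 Related Work

Imkeller and Pavlyukevich [4] found the asymptotic exit law for small stable noise in one dimension. It was extended to components with different indices [5], to multiplicative noise [6] and to general attractors [7]. In these works the noise level is constant in time. The proofs split the noise at a threshold, control the path between large jumps, and sum over those jumps. Wang and Rhee [10] treat state-dependent and truncated noise through sample-path large deviations. All of these papers obtain limit laws, which say more than an upper bound, and we use none of their results.

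Pavlyukevich studied polynomially decreasing noise in one dimension, heuristically in [8] and rigorously in [9]. The sum over jump times in [8, Section 4] is the closest predecessor of the calculation in [1]. A later version of [1] appeared as [2]; our statement numbers refer to [1].

Our tools are classical. Adding the rates of independent Poisson clocks is the usual competing-risks argument. Turning a generator inequality into a supermartingale is the Foster–Lyapunov method [11], and small powers of $1+|x|^2$ are familiar test functions for stable noise. What we add is the comparison through $T$, and the use of such a test function together with the rate of jumps out of the basin. We have not found either step in earlier work on this problem.

## 3 Framework

Let $r_1,\dots,r_N$ be the standard basis of $\mathbb R^N$. Let $L^1,\dots,L^N$ be independent $S\alpha S$ processes with Lévy measures $|y|^{-1-\alpha_l}dy$, where $\alpha_l\in(1/2,2)$ as in [1]. The scheduler is $s_t=t^{\gamma-1}$ with $\gamma\in(0,1]$. The noise amplitudes are

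$$\bar\epsilon_l(t)=s_t^{(\alpha_l-1)/\alpha_l}\epsilon_l,\qquad \epsilon_l=\eta^{(\alpha_l-1)/\alpha_l},\qquad \eta\in(0,1).$$

Since [1] also writes a single $\epsilon$, we allow $\epsilon_l=\epsilon\in(0,1)$ for all $l$ as an alternative.

**The training process** is any càdlàg adapted solution of

$$W_t=w-\int_0^t\nabla U(W_u)\,du+\sum_{l=1}^N r_l\int_0^t\bar\epsilon_l(u)\,\lambda_l(W_{u-})\,dL^l_u \tag{1}$$

up to and including the escape time $\sigma_{\mathcal G}=\inf\{t:W_t\notin\mathcal G\}$. This is the integral form in [1, Appendix F]. The scalar $\lambda_l$ is the $l$-th row sum of the noise covariance matrix. The theorem of [1] takes it to be a constant $\bar\lambda_l$, whereas we let it vary.

**(A1)** The basin $\mathcal G$ is open and contains $w$ and the minimum $0$. The $l$-th axis meets $\overline{\mathcal G}$ in a bounded interval $[d_l^-,d_l^+]$. The loss is $C^1$ and satisfies $\langle\nabla U(x),x\rangle\ge\mu|x|^2$ on $\mathcal G$ for some $\mu>0$, as follows from strong convexity. Each $\lambda_l$ is Borel, bounded on $\mathcal G$ and continuous at $0$, with $\bar\lambda_l=|\lambda_l(0)|>0$.

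**The one-jump model** is the standing assumption of [1, Section 4]: the process leaves only by a jump, and it is at the minimum just before that jump. Its escape time is

$$\sigma^\circ=\inf\big\{t>0:\ \bar\epsilon_l(t)\lambda_l(0)\,\Delta L^l_t\notin[d_l^-,d_l^+]\ \text{ for some }l\big\}.$$

The times $\sigma^\circ$ and $\sigma_{\mathcal G}$ are identified in [1]. We keep them apart and bound both.

### 3.1 Jump Intensity

Following [1], put

$$\gamma_l=1+(\gamma-1)(\alpha_l-1)>0,\qquad \bar m_l=\frac{\bar\lambda_l^{\alpha_l}\epsilon_l^{\alpha_l}}{\alpha_l},\qquad \Phi_l=(-d_l^-)^{-\alpha_l}+(d_l^+)^{-\alpha_l},$$

and write $q_l=\bar m_l\Phi_l$. Integrating the Lévy measure shows that the escaping jumps of parameter $l$ form a Poisson process of rate $h_l(t)=q_lt^{\gamma_l-1}$. These processes are independent. With $h=\sum_l h_l$, we therefore have

$$P(\sigma^\circ>t)=e^{-H(t)},\qquad H(t)=\int_0^t h(u)\,du=\sum_l\frac{q_lt^{\gamma_l}}{\gamma_l}. \tag{2}$$

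The remaining constants only serve to state the bound. For fixed $\rho\in(0,1)$, [1] calls a jump of $L^l$ large if its size exceeds $\bar\epsilon_l(t)^{-\rho}$. Such jumps have rate $\beta_l(t)=2\bar\epsilon_l(t)^{\rho\alpha_l}/\alpha_l$, and [1] assigns each of them the escape probability $h_l(t)/\beta_l(t)$ for all $t>0$. The product of the two is the rate used in (2).

Set

$$\bar\beta_l=\beta_l(1),\qquad \bar\beta_S=\sum_l\bar\beta_l,\qquad p_l=\frac{\bar\beta_l}{\bar\beta_S},\qquad \alpha_\nu=\frac1N\sum_l\alpha_l .$$

Let $\pi_\nu=\bar m_\nu\Phi_\nu/\bar\beta_\nu$ be the escape probability of the average parameter in [1]. Its exact value will not matter. Define

$$A_l=(1-\pi_\nu)(1-p_l),\qquad C_l=\frac{2+(\gamma-1)\big(\alpha_l-1+\rho(\alpha_l-\alpha_\nu)\big)}{\gamma_l},$$

$$\mathcal B=\sum_{l=1}^N\frac{p_l\,q_l^{1-C_l}\,\Gamma(C_l)}{A_l\,\gamma_l}.$$

In [1], $A_l$ and $C_l$ are called $A_{l,\nu}$ and $C_{l,\nu,p}$. We take $N\ge2$, since $A_1=0$ and the bound is infinite when $N=1$.

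Two more conditions come with this setting.

**(A2)** $\bar\epsilon_l(t)\le1$ for all $l$ and all $t\ge1$. Equivalently, $\epsilon_l\le1$ and $\gamma_l\le1$.

**(A3)** $q_l/\bar\beta_l\le1$ for all $l$, and $0\le\pi_\nu<1$.

Condition (A2) follows from the assumption $\bar\epsilon\in(0,1)$ in [1, Section 4]. Condition (A3) says that the escape probabilities at time $1$ are indeed probabilities and that $A_l>0$.

The next proposition replaces (2) for the SDE. The same exponent governs the tail, except at times when jumps are too frequent compared with the drift.

**Proposition 3.1.** *Assume (A1). For every $\theta\in(0,1/2)$ there is $c>0$, independent of $w$ and of the $\epsilon_l$, such that for all $t\ge0$,*

$$P(\sigma_{\mathcal G}>t)\le(1+|w|^2)^\theta\exp\Big(-(1-2\theta)H(t)+\int_0^t h(u)\,\mathbf 1\{h(u)>c\}\,du\Big). \tag{3}$$

It is proved in Appendix A.3.

### 3.2 Escape Time Scale

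Let $T>0$ be the unique solution of

$$Th(T)=\sum_l q_lT^{\gamma_l}=1,$$

and put $v_l=q_lT^{\gamma_l}$. The $v_l$ are positive and sum to one. Applying $e^y\ge ey$ with $y=\gamma_l\log u$ gives

$$H(Tu)=\sum_l v_l\frac{u^{\gamma_l}}{\gamma_l}\ \ge\ e\log u\qquad(u>0). \tag{4}$$

**Lemma 3.2.** *Under (A2) and (A3), $\mathcal B\ge2T$. If $T\ge1$ or $\gamma=1$, then $\mathcal B\ge4T$.*

It is proved in Appendix A.2.

## 4 Theorems

**Theorem 4.1.** *Assume (A1)–(A3) and let $s_t=t^{\gamma-1}$. The inequality*

$$\mathbb E[\sigma]\ \le\ \mathcal B=\sum_{l=1}^N A_l^{-1}\,\frac{\bar\beta_l\,(\bar m_l\Phi_l)^{1-C_l}}{\bar\beta_S\big(1+(\gamma-1)(\alpha_l-1)\big)}\,\Gamma(C_l)$$

*holds in each of the following cases.*

*(a) $\sigma=\sigma^\circ$, with no further condition.*

*(b) $\sigma=\sigma_{\mathcal G}$ and $\max_l\epsilon_l\le\epsilon_0$. Here $\epsilon_0>0$ depends on the other data of (1), and can be chosen uniformly for $w$ in any bounded subset of $\mathcal G$.*

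Part (a) is Theorem 4.1 of [1] under that paper's standing assumptions. Part (b) dispenses with the one-jump assumption. Both are proved in Appendix A.1. Appendix B discusses indices below one when (A2) fails.

Without cooling, (2) and Lemma 3.2 give a sharper statement at once.

**Corollary 4.2.** *Under (A1)–(A3), if $\gamma=1$ then $\mathbb E[\sigma^\circ]=\big(\sum_l\bar m_l\Phi_l\big)^{-1}=T\le\mathcal B/4$.*

In the one-jump model, $T$ is the true order of the mean escape time, and the weights $v_l$ describe the direction of escape.

**Corollary 4.3.** *Assume (A1) and (A2). Let $g=\min_l\gamma_l$, and let $P_l$ be the probability that the jump at time $\sigma^\circ$ belongs to parameter $l$. Then*

$$e^{-1/g}\,T\le\mathbb E[\sigma^\circ]\le\frac{e}{e-1}\,T,\qquad e^{-1/g}\,v_l\le P_l\le\Big(1+\frac1g\Big)v_l .$$

*If $\alpha_l>\alpha_j$ and $T\ge1$, then $P_l/P_j=O(\eta^{\alpha_l-\alpha_j})$. For a common amplitude, replace $\eta$ by $\epsilon$.*

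Thus heavier tails are favoured at the exit, as [1] concluded and as [5] showed for constant noise. The proof is in Appendix A.4.

## 5 Conclusions

The mean escape time bound of [1] follows from two comparisons with the time at which $th(t)=1$. Neither comparison counts the jumps that fail to escape. A Lyapunov function carries the bound over to the SDE, because jumps remove the process at nearly the rate $h$ close to the minimum, while the drift dominates elsewhere.

**Limitations and Future Research.** For the SDE, we prove only an upper bound and only at small noise. The threshold $\epsilon_0$ may depend on the dimension and on the basin. We do not address the error between discrete SGD and (1).

## A Proofs

### A.1 Proof of Theorem 4.1

**(a)** By (2), (4) and Lemma 3.2,

$$\mathbb E[\sigma^\circ]=T\int_0^\infty e^{-H(Tu)}du\le T\int_0^\infty\min\{1,u^{-e}\}\,du=\frac{e}{e-1}\,T<2T\le\mathcal B. \tag{5}$$

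**(b)** Choose $\theta\in(0,1/8]$ with $(1+|w|^2)^\theta\le2$, and take $c$ from Proposition 3.1. Choose $\epsilon_0$ so small that $H(1)\le\min\{c,\log2\}$.

Since $\gamma_l\le1$, we have $h(t)\le h(1)\le H(1)\le c$ for $t\ge1$. The integral in (3) is therefore at most $H(1)\le\log2$. Also $h(1)<1$, so $T>1$.

As $(1-2\theta)e\ge3e/4>2$, inequalities (3) and (4) give $P(\sigma_{\mathcal G}>Tu)\le4u^{-2}$ for $u\ge1$. By Lemma 3.2,

$$\mathbb E[\sigma_{\mathcal G}]\le T\int_0^\infty\min\{1,4u^{-2}\}\,du=4T\le\mathcal B.\qquad\blacksquare$$

### A.2 Proof of Lemma 3.2

Put $\delta_l=\rho(\gamma-1)(\alpha_l-\alpha_\nu)$, and let $\gamma_\nu\le1$ be the mean of the $\gamma_l$. The definition of $C_l$ gives

$$\gamma_l(C_l-1)=1+\delta_l,\qquad \gamma_l(C_l-2)=(1-\rho)(1-\gamma_l)+\rho(1-\gamma_\nu)\ge0 .$$

Hence $C_l\ge2$ and $\Gamma(C_l)\ge1$.

Let $D_l=v_l\,q_l^{1-C_l}\Gamma(C_l)$. We have $0<A_l\gamma_l\le1-p_l\le1/(4p_l)$ and $\sum_l v_l=1$, so the Cauchy–Schwarz inequality yields

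$$\mathcal B\ \ge\ 4\sum_l\frac{p_l^2D_l}{v_l}\ \ge\ 4\Big(\sum_l p_l\sqrt{D_l}\Big)^2. \tag{6}$$

If $\gamma=1$, then $D_l=T$ and $\mathcal B\ge4T$. Suppose now that $\gamma<1$.

*Case $T\ge1$.* Here $D_l=v_l^{2-C_l}T^{1+\delta_l}\Gamma(C_l)\ge T^{1+\delta_l}$. Both $p_l$ and $\delta_l$ decrease as $\alpha_l$ increases, and $\sum_l\delta_l=0$. Chebyshev's sum inequality gives $\sum_l p_l\delta_l\ge0$, so

$$\sum_l p_lT^{\delta_l/2}\ge1+\frac{\log T}{2}\sum_l p_l\delta_l\ge1 .$$

By (6), $\mathcal B\ge4T$.

*Case $T<1$.* Since $\gamma<1$, (A2) forces $\alpha_l\ge1$, so $q_l\le\bar\beta_l\le2$. For $C\ge2$ we have $\Gamma(C)\ge(\lfloor C\rfloor-1)!\ge2^{C-3}$. Hence

$$D_l=T^{\gamma_l}q_l^{2-C_l}\Gamma(C_l)\ge T\cdot2^{2-C_l}\cdot2^{C_l-3}=T/2 .$$

By (6), $\mathcal B\ge2T$. $\blacksquare$

This completes the proof of the theorem of [1]. The next subsection supplies what part (b) needs.

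### A.3 Proof of Proposition 3.1

At time $t$ and position $x\in\mathcal G$, the process jumps by $zr_l$ with intensity

$$h_l(t)\,a_l(x)\,|z|^{-1-\alpha_l}dz,\qquad a_l(x)=\frac{\alpha_l}{\Phi_l}\Big|\frac{\lambda_l(x)}{\bar\lambda_l}\Big|^{\alpha_l}.$$

We use the test function $F(x)=(1+|x|^2)^\kappa\ge1$, where $0<\kappa\le\theta/2<1/4$.

*Step 1: the noise barely increases $F$.* By symmetry, the jump part of the generator is

$$\mathcal J_tF(x)=\sum_l h_l(t)a_l(x)\int_0^\infty\big[F(x+zr_l)+F(x-zr_l)-2F(x)\big]\frac{dz}{z^{1+\alpha_l}} .$$

By concavity of $y\mapsto y^\kappa$, the bracket is at most

$$2(1+|x|^2+z^2)^\kappa-2F(x)\ \le\ 2F(x)\big[(1+z^2)^\kappa-1\big].$$

The integral of $[(1+z^2)^\kappa-1]z^{-1-\alpha_l}$ is finite for $\kappa=1/4$, because $1/2<\alpha_l<2$. By dominated convergence, it tends to $0$ as $\kappa\to0$. Since the $a_l$ are bounded, we can fix $\kappa$ so that

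$$\mathcal J_tF\le\theta\,h(t)F\quad\text{on }\mathcal G .$$

*Step 2: escape or drift acts at every point.* The rate of jumps from $x$ to the complement of $\mathcal G$ is $k(t,x)=\sum_l h_l(t)k_l(x)$, where

$$k_l(x)=a_l(x)\int_{\mathbb R}\mathbf 1\{x+zr_l\notin\mathcal G\}\frac{dz}{|z|^{1+\alpha_l}} .$$

If $z\notin[d_l^-,d_l^+]$, then $x+zr_l\notin\mathcal G$ for all small $x$. Fatou's lemma gives $\liminf_{x\to0}k_l(x)\ge1=F(0)$. Hence there is $R>0$ such that

$$k(t,x)\ge(1-\theta)h(t)F(x)\qquad(x\in\mathcal G,\ |x|\le R).$$

By (A1), throughout $\mathcal G$,

$$\langle\nabla U,\nabla F\rangle(x)\ge\frac{2\kappa\mu|x|^2}{1+|x|^2}F(x)\ge0 .$$

For $|x|>R$ this is at least $cF(x)$, where $c=2\kappa\mu R^2/(1+R^2)$. None of $\kappa$, $R$, $c$ depends on $w$ or on the $\epsilon_l$.

Put $b=(1-2\theta)h-h\,\mathbf 1\{h>c\}$. Combining the estimates above, on $\mathcal G$,

$$\mathcal J_tF-\langle\nabla U,\nabla F\rangle-k\ \le\ \big(\theta h-\min\{(1-\theta)h,\,c\}\big)F\ \le\ -bF. \tag{7}$$

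*Step 3: a supermartingale.* Write $\sigma=\sigma_{\mathcal G}$. By Itô's formula [12, Chapter 4],

$$F(W_{t\wedge\sigma})-\int_0^{t\wedge\sigma}\big(\mathcal J_uF-\langle\nabla U,\nabla F\rangle\big)(W_u)\,du$$

is a local martingale. The jump terms can be compensated because $h$ is locally integrable, $F$ has bounded first and second derivatives, and $|F(x+zr_l)-F(x)|\le|z|^{2\kappa}$ with $2\kappa<\alpha_l$.

Let $K_t$ count the jumps of $W$ in $(0,t\wedge\sigma]$ that land outside $\mathcal G$. Then $K_t\le\mathbf 1\{\sigma\le t\}$. By the compensation formula, $K_t-\int_0^{t\wedge\sigma}k(u,W_u)\,du$ is a martingale.

The process $X_t=F(W_{t\wedge\sigma})-K_t$ is nonnegative, and it equals $F(W_t)\ge1$ for $t<\sigma$. By (7), its drift before $\sigma$ is at most $-b(t)X_t$. Thus $X_t\exp\big(\int_0^{t\wedge\sigma}b(u)\,du\big)$ is a nonnegative local supermartingale, and hence a supermartingale. Taking expectations,

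$$P(\sigma>t)\,\exp\Big(\int_0^t b(u)\,du\Big)\le F(w)\le(1+|w|^2)^\theta .$$

This is (3). $\blacksquare$

### A.4 Proof of Corollary 4.3

For independent Poisson clocks,

$$P_l=\int_0^\infty h_l(t)e^{-H(t)}dt=v_l\int_0^\infty u^{\gamma_l-1}e^{-H(Tu)}du .$$

For $u\le1$ we have $0\le H(Tu)\le1/g$. For $u\ge1$ we have $e^{-H(Tu)}\le u^{-e}$. Inserting these bounds here and in the first integral of (5) proves the displayed inequalities.

If $\alpha_l>\alpha_j$ and $T\ge1$, then $v_l/v_j=(q_l/q_j)T^{\gamma_l-\gamma_j}\le q_l/q_j$. The last ratio is a constant times $\eta^{\alpha_l-\alpha_j}$, or times $\epsilon^{\alpha_l-\alpha_j}$ for a common amplitude. $\blacksquare$

## B Additional Theorems

The appendix of [1] admits indices in $(1/2,1)$, although these can violate its assumption $\bar\epsilon\in(0,1)$. We examine them under each convention for $\epsilon_l$. Theorem 4.1 does not depend on this appendix.

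### B.1 Amplitudes tied to the learning rate

When $\epsilon_l=\eta^{(\alpha_l-1)/\alpha_l}$, condition (A2) cannot be dropped. Take

$$N=3,\qquad(\alpha_1,\alpha_2,\alpha_3)=(0.7,\,0.7,\,1),\qquad\gamma=\rho=\tfrac12 .$$

Choose the $\bar\lambda_l$ so that every escape probability $q_l/\bar\beta_l$ is $1/2$, and likewise take $\pi_\nu=1/2$. Then (A3) holds, $q_3=1$, and $q_1=q_2=q:=\eta^{-0.15}/0.7$, which tends to infinity as $\eta\to0$.

We have $p_1=p_2<1/2$, $p_3=1/(2q+1)$, $\gamma_1=1.15$ and $C_1-1=1.025/1.15$. Hence $\mathcal B=O(q^{-1.025/1.15})$. On the other hand, $H(q^{-1/1.15})\le3$, so $\mathbb E[\sigma^\circ]\ge e^{-3}q^{-1/1.15}$. This exceeds $\mathcal B$ for small $\eta$.

### B.2 A common amplitude

With a common small amplitude, the bound holds on the whole range of indices.

**Theorem B.1.** *Let $\epsilon_l=\epsilon$ and $\alpha_l\in(1/2,2)$ for all $l$. Assume (A1), $0\le\pi_\nu<1$, and $C_l>0$ for all $l$, so that the Gamma integrals converge. Then $\mathbb E[\sigma^\circ]\le\mathcal B$ for all small $\epsilon$. The same holds for $\sigma_{\mathcal G}$ if $\mathcal G$ is bounded and each $|\lambda_l|$ is bounded away from zero on $\mathcal G$.*

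*Proof.* As $\epsilon\to0$, we have $T\to\infty$. The estimate $\mathbb E[\sigma^\circ]/T\le e/(e-1)<1.6$ in (5) did not use (A2).

For $\sigma_{\mathcal G}$, note that $Th(Ty)\le\phi(y):=\sum_l y^{\gamma_l-1}$. At $t=Tu$, the integral in (3) is therefore at most $\int_0^u\phi\,\mathbf 1\{\phi>cT\}\,dy$, which tends to $0$. Using (4) and then letting $\theta\to0$ gives

$$\limsup_{\epsilon\to0}P(\sigma_{\mathcal G}>Tu)\le\min\{1,u^{-e}\}.$$

Every jump longer than the diameter of $\mathcal G$ escapes, so $k\ge c_0h$ on $\mathcal G$ for some $c_0>0$ independent of $\epsilon$. Step 3 of Appendix A.3, with $F=1$ and $b=c_0h$, bounds the same probability by the integrable function $\exp(-c_0\min_l u^{\gamma_l}/\gamma_l)$. The reverse Fatou lemma gives $\limsup\mathbb E[\sigma_{\mathcal G}]/T\le e/(e-1)$.

It remains to show that $\liminf\mathcal B/T>1.6$. Let $I$ be the set of the $n$ parameters with the smallest index. On $I$, the $p_l$ share a value $p\to1/n$. For $l\in I$ we also have $\delta_l\ge0$, $\gamma_l<3/2$ and $C_l-1=(1+\delta_l)/\gamma_l>2/3$.

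Keep only these terms of $\mathcal B$, and use $\Gamma>0.88$ on $(0,\infty)$. For $T\ge1$,

$$\frac{\mathcal B}{T}\ \ge\ 0.88\cdot\frac23\cdot\frac{p}{1-p}\sum_{l\in I}v_l^{-2/3}\ \ge\ 0.88\cdot\frac23\cdot\frac{p}{1-p}\,n^{5/3},$$

where the second inequality follows from convexity and $\sum_{l\in I}v_l\le1$.

If $n=1$, the right side tends to infinity. If $n\ge2$, then $p/(1-p)\to1/(n-1)$. The minimum of $n^{5/3}/(n-1)$ over real $n>1$ is attained at $n=5/2$ and exceeds $3$. Hence $\liminf\mathcal B/T\ge1.76$. $\blacksquare$
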